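# The Exact Stability Exponent of Guided Signal Reconstruction with Arbitrary Guiding Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstruction from linear samples is considered for an arbitrary guiding set, accessible only through its nearest-point projection. If the restricted condition number satisfies $1<\kappa<2$, projected gradient iterations recover every guiding signal, and Kirszbraun's theorem provides a Lipschitz reconstruction map. It is shown that no method using a dimension-independent number of projections has both properties, and the loss is determined. With $\alpha=1-\log_2\kappa$, the smallest Lipschitz constant compatible with accuracy $\varepsilon$ has order $\varepsilon^{1-1/\alpha}$, and the best Hölder exponent of a quasi-optimal reconstruction is exactly $\alpha$. The upper bounds are attained by a new deterministic method with polynomially many projections. The lower bounds hold for all randomized algorithms, even when sampling is an orthogonal projection.

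## I. Introduction

A signal can be recovered from incomplete samples only with the help of a model. Knyazev, Gadde, Mansour, and Tian [1] call the model a *guiding set* and state axioms for reconstruction. The result should agree with the sample, depend only on the sample, reproduce guiding signals, and change proportionally to changes in the input. They also ask for *frame-less* algorithms, which use the model only by projecting onto it.

For a guiding subspace, all these demands can be met at once. Stability, error, and convergence speed are controlled by one angle, whatever the dimension. Nonlinear guiding sets are proposed in [1], but are not analyzed there. Examples include unions of subspaces, manifolds, and databases of signals.

We ask how stable a frame-less reconstruction can be for such sets. The answer is again controlled by one angle, but the angle now determines an exponent. If all secants of the guiding set make an angle of at most $\theta<\pi/4$ with the sampling subspace, the optimal Hölder exponent is
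$$\log_2\left(2\cos^2\theta\right).$$

### A. Notation

Let $A:\mathcal H\to\mathcal Y$ be a bounded linear sampling operator between real Hilbert spaces. Let $\mathcal T\subset\mathcal H$ be a set in which every $p\in\mathcal H$ has a nearest point, and let $Tp$ be one such point. The part of $\mathcal T$ in the closed unit ball is denoted by $\mathcal T_1$ and assumed nonempty. The problem $(A,\mathcal T,T)$ is *admissible* if
$$\kappa^{-1}\|u-v\|^2\le\|A(u-v)\|^2\le\|u-v\|^2\qquad\text{for all }u,v\in\mathcal T.\tag{1}$$

If $A=S$ is the orthoprojector onto a subspace $\mathcal S$, then (1) is the secant condition above, with $\kappa=1/\cos^2\theta$. We write $S^\perp=I-S$. A restricted isometry with constant $\delta$ satisfies (1), after scaling, with $\kappa=(1+\delta)/(1-\delta)$. Throughout,
$$1<\kappa<2,\qquad \alpha=1-\log_2\kappa\in(0,1),\qquad s=1-1/\kappa,\qquad Q=I-A^*A.$$
Positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

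### B. Prior work

For guiding subspaces, the stability constant $1/\cos\theta$ is classical [1]–[3]. For general sets, Bourrier et al. [4] characterize the existence of decoders with good error bounds. Blumensath [5] shows that the iteration $x\leftarrow T(x+A^*(y-Ax))$ recovers guiding signals robustly if $\kappa<3/2$. Golbabaee and Davies [6] extend this to $\kappa<2$; see also [7].

These error bounds compare a noisy sample with an exact one. They do not compare the reconstructions from two nearby noisy samples. Indeed, an exact reconstruction with values in a two-point guiding set must be discontinuous.

On the other hand, the inverse of $A$ on $\mathcal T$ extends by Kirszbraun's theorem [8] to a $\sqrt\kappa$-Lipschitz map on $\mathcal Y$. Cohen et al. [9] base a theory of stable nonlinear approximation on such extensions. Constructions of the extension [10], [11] take a supremum over the model or search through its points, which requires different access to $\mathcal T$.

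Other gaps between existence and computation are known. Colbrook, Antun, and Hansen [12] exhibit stable neural networks that cannot be computed from inexact training data. Kornowski and Shamir [13] show that efficient smoothing of a black-box nonconvex function incurs dimension-dependent constants. Neither result concerns reconstruction under (1).

### C. Main contributions

We find the trade-off between accuracy and stability up to constant factors, for every $1<\kappa<2$. To our knowledge, both the upper and the lower bounds are new. The upper bound comes from coupling many gradient steps through a skew-symmetric matrix with entries $\pm(j+l)^{-1-\alpha}$. The lower bound comes from a guiding set with two chains of points, each hiding the other from the algorithm.

We use several established tools: the convex function associated with nearest points [14], weighted sums of convexity inequalities as in [15], an iteration modeled on [16], and random hidden directions in the tradition of [17].

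## II. Overview of Stable Reconstruction

A *method* assigns a reconstruction map $R:\mathcal Y\to\mathcal H$ to every admissible problem. We consider three requirements, whose parameters must be the same for all problems.

- **(R1)** *Accuracy $\varepsilon$:* $\|R(Au)-u\|\le\varepsilon$ for all $u\in\mathcal T_1$. The method is *exact* if $\varepsilon=0$.
- **(R2)** *Quasi-optimality with constant $\Lambda$:* $\|R(y)-u\|\le\Lambda\|y-Au\|$ for all $y\in\mathcal Y$ and $u\in\mathcal T_1$.
- **(R3)** *Stability with a nondecreasing modulus $\Omega$:* $\|R(y)-R(y')\|\le\Omega(\|y-y'\|)$ for all $y,y'\in\mathcal Y$.

Sample consistency needs no separate treatment. For $A=S$, the map $y+S^\perp R(y)$ is consistent. Passing to it adds at most $\|y-Su\|$ to the error and at most $\|y-y'\|$ to the bound in (R3).

An *algorithm* knows $\kappa$, $A$, and $y$, and learns about $\mathcal T$ only by calling $T$ at adaptively chosen points. It may use randomness and arbitrary measurable computations. It *evaluates $R$ at $y$ with tolerance $\zeta$* if its output is within $\zeta$ of $R(y)$ with probability at least $2/3$.

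**Definition 1.** A method is *dimension-free* if, for all $\zeta>0$ and $B\ge1$, there are a number $q(\zeta,B)$ and an algorithm that evaluates $R(y)$ with tolerance $\zeta$ using at most $q(\zeta,B)$ calls, for every admissible problem and every $y$ with $\|A\|,\|y\|\le B$.

No restriction is placed on the growth of $q(\zeta,B)$.

**Theorem 1.**

**(a)** *Let $L(\varepsilon)$ be the infimum of the Lipschitz constants of dimension-free methods with accuracy $\varepsilon$. Then*
$$c\,\varepsilon^{1-1/\alpha}\le L(\varepsilon)\le C\,\varepsilon^{1-1/\alpha}\qquad\text{for }0<\varepsilon\le c.$$

**(b)** *There is a quasi-optimal dimension-free method with modulus $\Omega(\eta)=C\eta^\alpha$. Every modulus of every quasi-optimal dimension-free method satisfies $\liminf_{\eta\to0}\Omega(\eta)/\eta^\alpha>0$.*

**(c)** *Let $S$ be an orthoprojector of rank $n\ge2$ in $\mathbb R^{2n}$. Suppose that an exact method for the problems with $A=S$ can be evaluated for $\|y\|\le1$ with tolerance $1/n$ using at most $q$ calls, where $q\ge n$. Then its Lipschitz constant is at least*
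$$c\,(n/\log q)^{\log\kappa/(4\log(2\kappa))}.$$

*The upper bounds in (a) and (b) are attained by deterministic algorithms. Their number of applications of $T$, $A$, and $A^*$ is polynomial in $1/\zeta$, $B$, and, in (a), $1/\varepsilon$.*

For example, $\theta=30^\circ$ gives $\alpha\approx0.585$. An exact reconstruction with Lipschitz constant $2/\sqrt3$ exists, yet $L(\varepsilon)$ grows approximately as $\varepsilon^{-0.71}$.

Sections III–VI prove the upper bounds. Section VII proves the lower bounds.

## III. Proposed Reconstruction Method

### A. Convex description of the projection

Let $\Phi$ be the supremum of all continuous affine functions that do not exceed $\|v\|^2/2$ at any $v\in\mathcal T$. It is convex and lower semicontinuous. Moreover, $\Phi(x)\ge\|x\|^2/2$, with equality on $\mathcal T$.

**Lemma 1.** *For every $p\in\mathcal H$, we have $p\in\partial\Phi(Tp)$. For a fixed $u\in\mathcal T$, put*
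$$E(x)=2\Phi(x)-2\langle x,u\rangle+\|u\|^2.$$
*Then $E(u)=0$, $E(x)\ge\|x-u\|^2$, and*
$$2\langle Q(x-u),x'-u\rangle\le s\left(E(x)+E(x')\right)\qquad\text{for all }x,x'\in\mathcal H.\tag{2}$$

*Proof.* For $v\in\mathcal T$, the inequality $\|v-p\|\ge\|Tp-p\|$ reads
$$\|v\|^2/2\ge\|Tp\|^2/2+\langle p,v-Tp\rangle.$$
The right side is thus an affine minorant of $\Phi$ that equals $\Phi$ at $Tp$. This proves the first claim. The first two properties of $E$ follow from those of $\Phi$.

By (1), $0\le\langle Qz,z\rangle\le s\|z\|^2$ for $z\in\mathcal T-\mathcal T$. Hence, for $v,w\in\mathcal T$,
$$\begin{aligned}2\langle Q(v-u),w-u\rangle&=\langle Q(v-u),v-u\rangle+\langle Q(w-u),w-u\rangle-\langle Q(v-w),v-w\rangle\\&\le s\left(\|v-u\|^2+\|w-u\|^2\right).\end{aligned}$$
The function $E$ dominates every continuous affine function lying below $\|\cdot-u\|^2$ on $\mathcal T$. Applying this first in $v$ and then in $w$ gives (2). ∎

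### B. Coupled gradient steps

Fix an integer $N\ge4$ and put $\beta=N^{-1-\alpha}$. Let $a_k=k^{-1-\alpha}$ for $1\le k\le N$, and $a_k=0$ for $k>N$. Let $\nu_1=1/8$, and $\nu_j=0$ for $j\ge2$. Define
$$K_{jl}=\operatorname{sgn}(l-j)\,a_{j+l},\qquad r_j=\sum_{l=1}^NK_{jl},\qquad\lambda_j=r_j+8\beta(N+1-j)-\nu_j,$$
where $\operatorname{sgn}0=0$. Note that $r_{N+1}=\lambda_{N+1}=0$.

Given $y$, we seek $x_1,\dots,x_N\in\mathcal H$ and $p_j\in\partial\Phi(x_j)$ such that
$$\lambda_jp_j=\sum_{l=1}^NK_{jl}\left(x_l+A^*(y-Ax_l)\right)+\lambda_jA^*(y-Ax_j)-(\beta+\nu_j)x_j\tag{3}$$
for $1\le j\le N$. The reconstruction is
$$R_N(y)=x_1.$$
By Lemma 1, the inclusion $p_j\in\partial\Phi(x_j)$ relaxes the equation $x_j=Tp_j$. Each $x_j$ is therefore a relaxed projection of a combination of gradient steps.

### C. Properties of the coefficients

For $1\le j\le N$, put $\delta_j=r_j-r_{j+1}$ and
$$d_j=\lambda_j-\lambda_{j+1}=\delta_j+8\beta-\nu_j.$$
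Let $m_1=2a_3+a_4$, and $m_j=a_{2j}+2a_{2j+1}+a_{2j+2}$ for $j\ge2$.

**Lemma 2.** *For $1\le j\le N$,*
$$d_j\ge sm_j+4\beta,\qquad|\delta_j|\le2d_j,\qquad\lambda_j\ge4\beta,\qquad|r_j|\le2\lambda_j.$$
*Also, $\lambda_1\le9/\alpha$ and $\sum_{j=1}^N\lambda_j\le5N^{1-\alpha}$.*

*Proof.* From
$$r_j=\sum_{k\ge2j+1}a_k-\sum_{k=j+1}^{2j-1}a_k$$
we obtain $\delta_1=m_1$, and $\delta_j=m_j-a_{j+1}$ for $j\ge2$.

Let $j\ge2$. If $2j+2\le N$, the choice of $\alpha$ gives
$$m_j\ge4a_{2j+2}=2^{1-\alpha}a_{j+1}=\kappa a_{j+1}.\tag{4}$$
Otherwise $j+1>N/2$, and $a_{j+1}\le4\beta$. In both cases $\delta_j\ge sm_j-4\beta$, which implies the first two inequalities.

For $j=1$, we have $m_1\ge2/9+1/16>1/4$, so $d_1\ge m_1/2+8\beta$. Since $s<1/2$, the same two inequalities hold. Summing them from $j$ to $N$ gives the next two.

Finally, $r_1=\sum_{k\ge3}a_k\le1/\alpha$ and $8\beta N\le8$, so $\lambda_1\le9/\alpha$. Skew-symmetry gives $\sum_jr_j=0$. Thus $\sum_j\lambda_j\le4\beta N(N+1)\le5N^{1-\alpha}$. ∎

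## IV. Existence and Stability

On the product Hilbert space $\mathcal H^N$, define $F(\mathbf x)=\sum_j\lambda_j\Phi(x_j)$ and
$$(\mathbf M\mathbf x)_j=-\sum_lK_{jl}Qx_l+\lambda_jA^*Ax_j+(\beta+\nu_j)x_j,\qquad\mathbf b_j=(r_j+\lambda_j)A^*y.$$
System (3) becomes
$$\mathbf b-\mathbf M\mathbf x\in\partial F(\mathbf x).\tag{5}$$
Since $K$ is skew-symmetric and $Q$ is self-adjoint,
$$\langle\mathbf M\mathbf x,\mathbf x\rangle=\sum_j\lambda_j\|Ax_j\|^2+\beta\|\mathbf x\|^2+\tfrac18\|x_1\|^2.\tag{6}$$

**Theorem 2.** *System (3) has a unique solution for every $y$, and*
$$\|R_N(y)-R_N(y')\|\le10\,N^{(1-\alpha)/2}\|y-y'\|.$$

*Proof.* The solutions of (5) are the fixed points of
$$\mathbf x\mapsto(I+\sigma\partial F)^{-1}\left(\mathbf x+\sigma(\mathbf b-\mathbf M\mathbf x)\right).$$
For $\sigma=\beta/\|\mathbf M\|^2$, identity (6) gives $\|I-\sigma\mathbf M\|^2\le1-\sigma\beta$. The resolvent is nonexpansive (see the Appendix), so the map is a contraction. This proves existence and uniqueness.

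Let $\mathbf w$ be the difference of the solutions for $y$ and $y'$. Monotonicity of $\partial F$ gives
$$\langle\mathbf M\mathbf w,\mathbf w\rangle\le\sum_j(r_j+\lambda_j)\langle y-y',Aw_j\rangle.$$
By (6) and Lemma 2,
$$\tfrac18\|w_1\|^2\le\sum_j\lambda_j\left(3\|y-y'\|\|Aw_j\|-\|Aw_j\|^2\right)\le\tfrac{45}4N^{1-\alpha}\|y-y'\|^2.\qquad∎$$

## V. Reconstruction Error Bounds

### A. Reconstruction with prescribed accuracy

**Theorem 3.** *For all $y\in\mathcal Y$ and $u\in\mathcal T$,*
$$\|R_N(y)-u\|\le9N^{-\alpha/2}\|u\|+18\alpha^{-1/2}\|y-Au\|.$$

*Proof.* Put $e=y-Au$, $x_0=u$, $z_j=x_j-u$, and $E_j=E(x_j)$, so that $z_0=0$ and $E_0=0$. All $E_j$ are finite, because $\partial\Phi(x_j)$ is nonempty.

We have $2(p_j-u)\in\partial E(x_j)$. Summation by parts and convexity give
$$\sum_{j=1}^Nd_jE_j=\sum_{j=1}^N\lambda_j(E_j-E_{j-1})\le2\sum_{j=1}^N\langle\lambda_j(p_j-u),z_j-z_{j-1}\rangle.\tag{7}$$
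Since $x_l+A^*(y-Ax_l)=u+Qz_l+A^*e$, equation (3) yields
$$\begin{aligned}\lambda_j(p_j-u)={}&\sum_lK_{jl}Qz_l+A^*\left((r_j+\lambda_j)e-\lambda_jAz_j\right)\\&-(\beta x_j+\nu_jz_j)-8\beta(N+1-j)u.\end{aligned}$$
We bound the contributions of these four terms to the right side of (7).

*First term.* Write $Q_{jl}=\langle Qz_j,z_l\rangle$. We have $\sum_{j,l}K_{jl}Q_{jl}=0$, $z_0=0$, and $K_{N+1,l}=0$. The contribution therefore equals
$$-\sum_{j,l=1}^N\left(K_{j+1,l}+K_{l+1,j}\right)Q_{jl}.$$
The expression in parentheses is
$$\left(\operatorname{sgn}(l-j-1)+\operatorname{sgn}(j-l-1)\right)a_{j+l+1},$$
which vanishes for $|j-l|\ge2$. By (2), what remains is
$$2\sum_{j=1}^Na_{2j+1}Q_{jj}+2\sum_{j=1}^{N-1}a_{2j+2}Q_{j,j+1}\le s\sum_{j=1}^Nm_jE_j.$$

*Second term.* We use $2\langle v,v-w\rangle\ge\|v\|^2-\|w\|^2$ and sum by parts. Since $|\delta_j+d_j|\le3d_j$, the contribution is at most
$$\sum_j\left(2(\delta_j+d_j)\langle e,Az_j\rangle-d_j\|Az_j\|^2\right)\le9\|e\|^2\sum_jd_j=9\lambda_1\|e\|^2.$$

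*Third term.* Its contribution is
$$-2\beta\sum_j\langle x_j,x_j-x_{j-1}\rangle-\tfrac14\|z_1\|^2\le\beta\|u\|^2-\tfrac14\|z_1\|^2.$$

*Fourth term.* Summation by parts and $\|z_j\|^2\le E_j$ give
$$-16\beta\sum_j\langle u,z_j\rangle\le4\beta\sum_jE_j+16\beta N\|u\|^2.$$

We insert the four bounds into (7). By Lemma 2, the left side absorbs $\sum_j(sm_j+4\beta)E_j$. Hence
$$\tfrac14\|z_1\|^2\le9\lambda_1\|e\|^2+17\beta N\|u\|^2\le81\alpha^{-1}\|e\|^2+17N^{-\alpha}\|u\|^2.\qquad∎$$

Taking $N=\lceil(9/\varepsilon)^{2/\alpha}\rceil$ in Theorems 2 and 3 gives accuracy $\varepsilon$ with Lipschitz constant $C\varepsilon^{1-1/\alpha}$. Neither bound depends on $\|A\|$.

### B. Exact reconstruction

Put $R^{(0)}=0$, and $R^{(i)}=R_{4^i}$ for $i\ge1$. Let $\Pi_i$ be the projection onto the ball of radius $20\cdot2^{-\alpha i}$ centered at zero. Define
$$R_\infty(y)=\sum_{i\ge0}\Pi_i\left(R^{(i+1)}(y)-R^{(i)}(y)\right).\tag{8}$$

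**Theorem 4.** *The map $R_\infty$ satisfies (R2) with $\Lambda=C$ and (R3) with $\Omega(\eta)=C\eta^\alpha$.*

*Proof.* By Theorem 2, the $i$th term of (8) has Lipschitz constant at most $30\cdot2^{(1-\alpha)i}$. For $\eta=\|y-y'\|>0$, it follows that
$$\|R_\infty(y)-R_\infty(y')\|\le\sum_{2^i\le1/\eta}30\cdot2^{(1-\alpha)i}\eta+\sum_{2^i>1/\eta}40\cdot2^{-\alpha i}\le C\eta^\alpha.$$

Let $u\in\mathcal T_1$ and $\epsilon_0=18\alpha^{-1/2}\|y-Au\|$. Theorem 3 gives
$$\|R^{(i)}(y)-u\|\le9\cdot2^{-\alpha i}+\epsilon_0,$$
which also holds for $i=0$. Thus $\Pi_i$ leaves its argument in (8) unchanged whenever $\epsilon_0\le2^{-\alpha i}$.

If $\epsilon_0=0$, the series telescopes to $u$. Otherwise, let $i_0\ge0$ be the first index with $2^{-\alpha i_0}<\epsilon_0$. The terms with $i<i_0$ sum to $R^{(i_0)}(y)$, which is within $10\epsilon_0$ of $u$. The remaining terms have total norm at most $20\epsilon_0/(1-2^{-\alpha})$. ∎

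## VI. Iterative Reconstruction Algorithm

The function $\Phi$ never has to be computed. Starting from $\mathbf x^0=0$, we iterate
$$u_j^k=T\left(\lambda_j^{-1}(\mathbf b-\mathbf M\mathbf x^k)_j\right),\qquad\mathbf x^{k+1}=\mathbf x^k+\sigma\mathbf M^*(\mathbf u^k-\mathbf x^k).\tag{9}$$
One step takes $N$ projections and $O(N)$ applications of $A$ and $A^*$.

**Proposition 1.** *Let $B\ge1$, $\|A\|,\|y\|\le B$, and $0<\zeta\le1$. There is $P=C(NB)^C$ such that, for $\sigma=\beta\zeta^2/(2P)$,*
$$\|x_1^k-R_N(y)\|\le\zeta\qquad\text{whenever }k\ge(\sigma\beta)^{-1}\log(2P/\zeta^2).$$

*Proof.* Let $\mathbf x$ solve (5), and put $\mathbf w^k=\mathbf x^k-\mathbf x$. Lemma 1 gives $\mathbf b-\mathbf M\mathbf x^k\in\partial F(\mathbf u^k)$. By monotonicity, $\langle\mathbf M\mathbf w^k,\mathbf u^k-\mathbf x\rangle\le0$. Together with (6), this implies
$$\langle\mathbf w^k,\mathbf M^*(\mathbf u^k-\mathbf x^k)\rangle\le-\beta\|\mathbf w^k\|^2.$$

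The quantities $\|\mathbf M\|$, $\|\mathbf b\|$, $1/\beta$, and $\lambda_j^{\pm1}$ are bounded by a polynomial in $NB$. Choose $v\in\mathcal T_1$ and put $\mathbf v=(v,\dots,v)$. Since $Tv=v$, we have $(\lambda_jv)_j\in\partial F(\mathbf v)$. Monotonicity and (6) then give
$$\beta\|\mathbf x-\mathbf v\|\le\|\mathbf b-\mathbf M\mathbf v-(\lambda_jv)_j\|.$$
Also, $\|Tp\|\le\|p\|+\|p-v\|\le2\|p\|+1$. Consequently, some $P=C(NB)^C\ge1$ satisfies
$$\|\mathbf x\|^2\le P,\qquad\|\mathbf M^*(\mathbf u^k-\mathbf x^k)\|^2\le P\left(1+\|\mathbf w^k\|^2\right).$$
Expanding the square in (9), we obtain
$$\|\mathbf w^{k+1}\|^2\le(1-2\sigma\beta+\sigma^2P)\|\mathbf w^k\|^2+\sigma^2P\le(1-\sigma\beta)\|\mathbf w^k\|^2+\sigma\beta\zeta^2/2.$$
Therefore $\|\mathbf w^k\|^2\le(1-\sigma\beta)^kP+\zeta^2/2$, and the claim follows. ∎

To evaluate $R_\infty$, keep just enough terms of (8), say $I$, for the geometric bound on the tail to be at most $\zeta/2$. These terms involve only $N\le C\zeta^{-2/\alpha}$. Evaluate each $R^{(i)}(y)$ with tolerance $\zeta/(4I)$. Since the $\Pi_i$ are nonexpansive, the total error is at most $\zeta$. This completes the proof of the upper bounds in Theorem 1.

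## VII. Sharpness of the Bounds

In this section, $\mathcal H=\mathbb R^n\times\mathbb R^n$, and $A=S$ projects onto the first factor $\mathcal S$. Guiding sets are compact, and $T$ selects the lexicographically first nearest point.

**Theorem 5.** *There are $c_*,C_*>0$, depending only on $\kappa$, with the following property. Let $k,q\ge1$ be integers, and let*
$$0<h\le2^{-k},\qquad\Delta=\sqrt{\kappa^kh},\qquad n\ge C_*h^{-2}\log(q/h).$$
*For every algorithm making at most $q$ calls, there are an admissible $\mathcal T$ in the unit ball, signals $u,u'\in\mathcal T$, and samples $y,y'$ of norm at most one, such that:*

1. *$\|y-y'\|\le C_*\sqrt h$, and $\|y-Su\|,\|y'-Su'\|\le C_*\Delta$.*
2. *If the algorithm evaluates a map $R$ at $y$ and $y'$ with tolerance $c_*\Delta$, and*
$$\|R(y)-u\|,\ \|R(y')-u'\|\le c_*2^{-\alpha k/2},\tag{10}$$
*then $\|R(y)-R(y')\|\ge c_*\Delta$.*

Subsections A–C contain the proof. Dilating all inputs, queries, and outputs by a fixed factor changes only the constants. It is therefore enough to build the example in a ball whose radius depends on $\kappa$.

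### A. Two chains of guiding signals

Put
$$t=\sqrt{\kappa-1},\qquad\xi_0^2=1+\frac{\kappa}{t^2(2-\kappa)},\qquad\xi_i^2=(\kappa/2)^i=2^{-\alpha i}\quad(1\le i\le k),$$
with all $\xi_i>0$, and
$$D=2\xi_0,\qquad D_1=6D/t,\qquad D_2=5D_1^2/D.$$
Let $J$ be the least integer with $e^{-Jh}\le1/(4DD_2)$. Then $Jh\le C$ and $k\le1/h$. For large $C_*$, we thus have $n\ge2\max\{J+2,k\}$.

Choose two independent, uniformly random orthonormal systems:
$$b_0,\tilde b_0,g_0,\dots,g_J,g_0',\dots,g_J'\in\mathcal S,\qquad b_1,\dots,b_k,\tilde b_1,\dots,\tilde b_k\in\mathcal S^\perp.$$
For $0\le i\le k$, define $\varphi_i\in(0,\pi/2)$ by $\cos\varphi_i=e^{-2^ih}$, and set
$$b_i'=\cos\varphi_i\,b_i+\sin\varphi_i\,\tilde b_i,\qquad\tilde b_i'=\sin\varphi_i\,b_i-\cos\varphi_i\,\tilde b_i.$$
This change of vectors is an orthogonal involution. Exchanging all primed and unprimed vectors therefore preserves their joint distribution.

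For $j\ge0$ and $\tau\ge0$, define
$$w_j=\sum_{i=0}^k\xi_ie^{-2^ijh}b_i,\qquad\gamma(\tau)=\sum_{i=1}^k\xi_i^2\left(1-e^{-2^i\tau}\right),$$
$$\rho_j^2=\gamma(2jh)+\frac{\kappa(1-e^{-2jh})+\gamma(h)}{t^2}.$$
Define $w_j'$ in the same way from the $b_i'$. The two chains are
$$\mathcal W=\{w_j\pm\rho_jg_j:0\le j\le J\},\qquad\mathcal W'=\{w_j'\pm\rho_jg_j':0\le j\le J\}.$$
We call $j$ the *level* of a point. The projection of $w_j'$ onto the span of the $b_i$ is $w_{j+1}$. This will allow level $j+1$ of one chain to hide level $j$ of the other.

To answer queries of large norm, we add the fixed set
$$\mathcal B=\{(z,tz/3):\|z\|=D_1\}\cup\{(z,-tz/3):\|z\|=2D_1\},$$
which lies in the ball of radius $3D_1$. The guiding set is
$$\mathcal T=\mathcal B\cup\{0\}\cup\mathcal W\cup\mathcal W'.$$

Take $y=\xi_0b_0$ and $u=w_0+\rho_0g_0$, and let $y',u'$ be their primed versions. Then $\|y-y'\|^2\le2\xi_0^2h$, and
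$$\|y-Su\|^2=\|y'-Su'\|^2=\frac{\gamma(h)}{t^2}\le\frac h{t^2}\sum_{i=1}^k\kappa^i\le C\Delta^2.$$
This proves the first assertion of Theorem 5.

Since $\|S^\perp w_j\|^2=\gamma(\infty)-\gamma(2jh)$, points of level $j$ have squared norm
$$\mu_j=\gamma(\infty)+\frac{\kappa+\gamma(h)}{t^2}+\left(\xi_0^2-\frac\kappa{t^2}\right)e^{-2jh}.$$
We have $\xi_0^2-\kappa/t^2\ge1$ and $\gamma(\infty)\le\kappa/(2-\kappa)\le t^2\xi_0^2$. Hence, for $0\le j\le J$,
$$1\le\mu_j\le\mu_0\le3\xi_0^2\le D^2,\qquad\mu_j-\mu_{j+1}\ge e^{-2Jh}(1-e^{-2h})\ge ch.\tag{11}$$

### B. The angle condition

**Lemma 3.** *For every choice of the orthonormal systems, $\mathcal T$ satisfies (1).*

*Proof.* We must show that $\|S^\perp(v-\bar v)\|\le t\|S(v-\bar v)\|$ for $v,\bar v\in\mathcal T$.

*Two chain points.* Since $\kappa\xi_i^2=2\xi_{i+1}^2$ for $1\le i<k$, shifting the summation index gives
$$2\gamma(\tau)\le\kappa\gamma(2\tau)+\kappa(1-e^{-2\tau}).\tag{12}$$
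It follows that
$$2\gamma(jh)-\gamma(2jh)+\gamma(h)\le t^2\rho_j^2.\tag{13}$$

Let $v,\bar v$ have levels $j,l$. If they belong to the same level of the same chain, then $S^\perp(v-\bar v)=0$. Otherwise their offsets are orthogonal to each other and to $b_0,\tilde b_0$, so
$$\|S(v-\bar v)\|^2\ge\rho_j^2+\rho_l^2.$$
The product $\langle S^\perp v,S^\perp\bar v\rangle$ equals $\gamma(\infty)-\gamma((j+l)h)$ within a chain, and $\gamma(\infty)-\gamma((j+l+1)h)$ across the chains. The function $\gamma$ is increasing and subadditive. Together with (13), this gives
$$\|S^\perp(v-\bar v)\|^2\le2\gamma((j+l+1)h)-\gamma(2jh)-\gamma(2lh)\le t^2(\rho_j^2+\rho_l^2).$$

*A chain point and zero.* At level $j$,
$$\|S^\perp v\|^2\le e^{-2jh}\gamma(\infty)\le t^2\xi_0^2e^{-2jh}\le t^2\|Sv\|^2.$$

*Pairs involving $\mathcal B$.* Within one sphere of $\mathcal B$, the required inequality holds with $t/3$. Between the spheres, the $\mathcal S^\perp$ distance is at most $tD_1$, and the $\mathcal S$ distance is at least $D_1$. Finally, all points outside $\mathcal B$ have norm at most $D$, and
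$$t\|z\|/3+D\le t(\|z\|-D)\qquad\text{for }\|z\|\ge D_1.\qquad∎$$

### C. Each chain hides the other

Run the algorithm with input $y$ on the smaller guiding set $\mathcal B\cup\{0\}\cup\mathcal W$. Put $\omega=c_0h$, where $c_0>0$ is a sufficiently small constant depending on $\kappa$. Let $\mathcal E$ be the event that every query $p$ of this run, and also its output, satisfies
$$|\langle p,\tilde b_i\rangle|\le\omega\|p\|\quad(0\le i\le k),\qquad|\langle p,g_j'\rangle|\le\omega\|p\|\quad(0\le j\le J).\tag{14}$$

The run depends only on the random seed and on the vectors $b_i,g_j$. Given these, each $\tilde b_i$ and each $g_j'$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. By the spherical cap bound in the Appendix,
$$\Pr(\mathcal E^c)\le2(q+1)(k+J+2)e^{-n\omega^2/4}\le1/10,\tag{15}$$
provided that $C_*$ is large enough in terms of $c_0$.

**Lemma 4.** *If $p$ satisfies (14), no point of $\mathcal W'$ is nearest to $p$ in $\mathcal T$.*

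*Proof.* Nearest points minimize $\psi(v)=\|v\|^2-2\langle p,v\rangle$.

Suppose first that $\|p\|>D_2$, and write $p=(p_1,p_2)$. By the parallelogram identity,
$$\max_{v\in\mathcal B}\langle p,v\rangle\ge D_1\max_\pm\|p_1\pm tp_2/3\|\ge D_1t\|p\|/3=2D\|p\|.$$
Therefore
$$\min_{\mathcal B}\psi\le9D_1^2-4D\|p\|<-2D\|p\|\le\min_{\mathcal W'}\psi.$$

Now let $\|p\|\le D_2$, and let $v\in\mathcal W'$ have level $j$. Then
$$v-w_{j+1}=\sum_{i=0}^k\xi_ie^{-2^ijh}\sin\varphi_i\,\tilde b_i\pm\rho_jg_j'.$$
Since $\sum_i\xi_i+\rho_j\le C$, condition (14) implies
$$\psi(v)\ge\mu_j-2\langle p,w_{j+1}\rangle-C\omega.$$

If $j<J$, one of the two points of level $j+1$ in $\mathcal W$ has $\psi\le\mu_{j+1}-2\langle p,w_{j+1}\rangle$. By (11), this is smaller than $\psi(v)$ when $c_0$ is small.

If $j=J$, then $\|w_{J+1}\|\le De^{-Jh}\le1/(4D_2)$. Thus $\psi(v)\ge1/2-C\omega>0=\psi(0)$. ∎

By Lemma 4 and induction on the calls, on $\mathcal E$ the run with input $y$ on the full set $\mathcal T$ coincides with the run on the smaller set. Its output $z$ then satisfies $|\langle z,\tilde b_k\rangle|\le\omega\|z\|$.

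Define $\mathcal E'$ symmetrically for the input $y'$. On $\mathcal E'$, the output $z'$ on the full set satisfies $|\langle z',\tilde b_k'\rangle|\le\omega\|z'\|$. By (15) and averaging, we can fix the orthonormal systems so that $\mathcal E\cap\mathcal E'$ has probability at least $4/5$ over the seeds.

Suppose that the algorithm evaluates $R$ at $y$ and $y'$ with tolerance $\Delta/48$, and that
$$\|R(y)-u\|,\ \|R(y')-u'\|\le\xi_k/4.$$
Since $4/5>2/3$, there is an outcome in $\mathcal E\cap\mathcal E'$ for which both evaluations succeed. Fix it. Note that $\Delta=\xi_k\sqrt{2^kh}\le\xi_k$. Hence
$$\|z\|,\|z'\|\le D+1,\qquad\langle z',b_k'\rangle\ge\langle u',b_k'\rangle-\xi_k/2=\xi_k/2.$$
We have $\tilde b_k=\sin\varphi_k\,b_k'-\cos\varphi_k\,\tilde b_k'$ and $\sin^2\varphi_k=1-e^{-2^{k+1}h}\ge2^kh/2$. Therefore
$$\|z'-z\|\ge\langle z'-z,\tilde b_k\rangle\ge\tfrac12\xi_k\sin\varphi_k-2(D+1)\omega\ge\Delta/3-2(D+1)\omega.$$
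Since $h\le\Delta$, the last term is at most $\Delta/24$ for small $c_0$. Subtracting the two tolerances gives $\|R(y)-R(y')\|\ge\Delta/4$. Scaling by $1/(3D_1)$ completes the proof of Theorem 5. ∎

### D. Proof of the lower bounds in Theorem 1

For a dimension-free method, we first fix $k$ and $h$, then take $q=q(c_*\Delta,1)$, and finally choose $n$ as required by Theorem 5.

*Part (a).* Take $h=(2\kappa)^{-k}$, so that $\Delta=2^{-k/2}$. Consider a method with Lipschitz constant $L$ and accuracy $\varepsilon\le\frac12c_*2^{-\alpha k/2}$. Both errors in (10) are at most $\varepsilon+LC_*\Delta$.

If (10) fails, then $LC_*\Delta>\frac12c_*2^{-\alpha k/2}$. If (10) holds, then $c_*\Delta\le LC_*\sqrt h$. In either case,
$$L\ge\frac{c_*}{2C_*}\kappa^{k/2}=\frac{c_*}{2C_*}\left(2^{-\alpha k/2}\right)^{1-1/\alpha}.\tag{16}$$
Choosing the largest $k$ allowed by $\varepsilon$ proves the claim.

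*Part (b).* Take $h=c_1^22^{-k}$, where $c_1=\min\{1,c_*/(\Lambda C_*)\}$. Then $\Delta=c_12^{-\alpha k/2}$, and (R2) implies (10). Thus
$$\Omega\left(C_*2^{-k/2}\right)\ge c_*c_12^{-\alpha k/2}\qquad\text{for all }k\ge1.$$
The claim follows because $\Omega$ is nondecreasing.

*Part (c).* We may enlarge $C_*$ so that $C_*\ge\max\{1,1/c_*\}$. Let $k\ge1$ be the largest integer with
$$2C_*(2\kappa)^{2k}\log q\le n,$$
and take $h=(2\kappa)^{-k}$. Then $1/h\le n\le q$, so the dimension condition of Theorem 5 holds. Also $1/n\le c_*2^{-k/2}=c_*\Delta$. Bound (16) applies with $\varepsilon=0$, and the maximality of $k$ gives the claim.

If there is no such $k$, then $n/\log q\le C$. It suffices that $L\ge1$, which follows from exactness on a two-point guiding set in $\mathcal S$. ∎

## VIII. Conclusion

For arbitrary guiding sets, exact reconstruction, proportional stability, and dimension-free computation by projections are incompatible, however close $\kappa>1$ is to one. The attainable stability is governed by the exponent $1-\log_2\kappa$. It comes from the same doubling relation in the algorithm, (4), and in the counterexample, (12).

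The lower bounds are worst-case statements, and particular models, such as convex sets, allow better stability. We have not optimized the polynomial cost of iteration (9), and we do not claim that the power of $n$ in Theorem 1(c) is sharp.

## Appendix: Two Standard Facts

*Subdifferentials* [18]. Let $F$ be a proper, convex, lower semicontinuous function on a Hilbert space. Its subdifferential is monotone: $\langle p-p',x-x'\rangle\ge0$ whenever $p\in\partial F(x)$ and $p'\in\partial F(x')$. For $\sigma>0$, the resolvent $(I+\sigma\partial F)^{-1}$ is everywhere defined, single-valued, and nonexpansive.

*Spherical caps* [19, Lemma 2.2]. If $g$ is uniform on the unit sphere of a $d$-dimensional subspace, then, for every fixed $p$ and $0<\omega<1$,
$$\Pr\left(|\langle p,g\rangle|>\omega\|p\|\right)\le2e^{-d\omega^2/2}.$$
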